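\documentclass[12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\iid}{\stackrel{\mathrm{iid}}{\sim}}

\title[The price of a prior on the number of components]{The price of a prior on the number of components in Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

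\begin{abstract}
Gaussian location mixtures with at most $k$ components and bounded means can be estimated with worst-case squared Hellinger risk of order $1/n$. A mixture of finite mixtures (MFM) is correctly specified for this problem, so one might expect its posterior mean to attain this rate. We show that it does not, and determine how close it can come. For any fixed prior giving positive probability to the mixtures in the class with fewer than $k$ components, the risk is at least of order $(\log\log n)/n$, outside a set of sample sizes of logarithmic density zero. For the usual MFM, with a fixed Dirichlet parameter $\gamma$, it is at least of order $(\log n)/n$ under mild conditions on the prior. Both bounds hold in every dimension, and also with unknown covariances. For univariate location mixtures, with a regular base measure on a compact interval and under support and moment conditions, we find the exact order of the risk when $\gamma$ has a hyperprior: it is $n^{-1}\log(1/\E\, n^{-\gamma})$. An exponential hyperprior therefore attains the optimal order $(\log\log n)/n$. For location mixtures in two or more dimensions with $k\ge5$, under the same conditions, no hyperprior on $\gamma$ removes the factor $\log n$, but we construct another prior on finite mixtures that attains the optimal order.
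\end{abstract}

\maketitle

\section{Introduction}
\label{section:intro}

When data are believed to come from a finite mixture of unknown order, a standard Bayesian strategy is to give the order a prior and the weights a symmetric Dirichlet distribution \citep{Nobile_1994,Richardson_1997}. \citet{MH} call this a mixture of finite mixtures (MFM). They show that if the Dirichlet parameter $\gamma$ does not depend on the order, the model has a tractable partition distribution and restaurant process, so that samplers designed for Dirichlet process mixtures (DPMs) apply to it.

They also make a statistical case for the model. On data from a finite mixture the MFM is correctly specified, it is consistent for the number of components at almost all parameter values, and in their experiments its density estimate approaches the truth in Hellinger distance. The nonparametric guarantees that they quote are minimax up to logarithmic factors. Finite mixtures are the most favorable setting for the model, and it is natural to ask whether, there at least, the logarithm can be removed.

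Our aim is to show that it cannot, and to find the smallest factor that can take its place. The usual MFM loses a factor $\log n$ in worst-case risk. Every fixed prior that charges finite mixtures loses a factor $\log\log n$ at most sample sizes. For location mixtures on the line, the gap is closed by giving $\gamma$ an exponential hyperprior. This change preserves consistency for the number of components and, conditionally on $\gamma$, all of the structure found by \citet{MH}. An example with five components shows that the same remedy fails in the plane. Table \ref{table:rates} collects the rates.

\begin{table}[ht]
\centering
\caption{Order of $n$ times the worst-case squared Hellinger risk, over Gaussian location mixtures in $\R^d$ with at most $k$ components and bounded means. The MFM rows assume Condition \ref{condition:exact}. In the third row, the lower bound holds outside a set of $n$ of logarithmic density zero. The last row was known.}
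\label{table:rates}
\begin{tabular}{|l|c|c|}
\hline
 & $d=1$, $k\ge2$ & $d\ge2$, $k\ge5$\\
\hline
MFM, fixed $\gamma$ & $\log n$ & $\log n$\\
MFM, random $\gamma$ & $\log(1/\E\, n^{-\gamma})$ & $\log n$\\
Best fixed prior charging orders below $k$ & $\log\log n$ & $\log\log n$\\
Best estimator & $1$ & $1$\\
\hline
\end{tabular}
\end{table}

We review related work below and set up the problem in Section \ref{section:model}. Section \ref{section:lower} gives the lower bounds, Section \ref{section:line} the exact risk on the line, and Section \ref{section:higher} the results in higher dimensions. Section \ref{section:discussion} discusses their scope. Two auxiliary lemmas are in Appendix \ref{section:tools}, and the main proofs are in Appendix \ref{section:proofs}.

\subsection{Background: Estimation rates and order selection}

\subsubsection*{Rates for finite mixtures}
By comparing moments, \citet{Wu_2020} and \citet{Doss_2023} showed that $k$-component Gaussian location mixture densities can be estimated at the parametric rate, with no separation assumption. For MFMs, \citet{Guha_2021} obtain posterior contraction of the mixing measure at a fixed truth, at the parametric rate up to a logarithm. \citet{Ohn_2023} give bounds that are uniform in the truth, again up to logarithms, using priors that depend on $n$. \citet{Ascolani_2026} proves nearly parametric pointwise rates for DPMs. These upper bounds do not say whether a logarithm belongs to the posterior or only to its analysis. We know of no earlier published lower bound separating the worst-case density estimation risk of an MFM from the minimax risk.

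\subsubsection*{Consistency versus risk}
\citet{Yang_2005} showed that in regression, consistent model selection is incompatible with minimax-rate estimation. The work closest to ours is that of \citet{vdPas_2018} on a pair of nested exponential families. There, Bayes factor selection loses a factor $\log n$, while the switch criterion is consistent and loses only $\log\log n$. The iterated logarithm goes back to sequential testing, where \citet{Farrell_1964} gave a lower bound and \citet{Robbins_1970} used mixing distributions spread over many scales. It is also the minimal penalty for strongly consistent order estimation in location mixtures \citep{Gassiat_2013}.

Mixtures differ from nested exponential families in that each model is singular along the smaller ones: weights can vanish and components can merge, on several scales at once. Moreover, we study the full posterior mean, which averages over all orders. Our lower bound must hold however the prior is arranged around these singularities, and our upper bound must show that a single hyperparameter deals with all of them.

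\subsubsection*{Hyperpriors on $\gamma$}
Making $\gamma$ random is not a new proposal. The possibility is mentioned in Appendix A of \citet{MH}, and \citet{FS_2021} develop samplers with a hyperprior on the Dirichlet parameter. Our contribution is to determine its effect on the risk.

\section{Model}
\label{section:model}

The components $f_\theta$ are Gaussian densities on $\R^d$. In the \emph{location model}, $\theta$ is the mean and the covariance is the identity. In the \emph{location--scale model}, $\theta$ consists of the mean and a positive definite covariance matrix. For a probability measure $P$ on the parameter space $\Theta$, write $f_P=\int f_\theta\,P(d\theta)$.

Fix a compact convex set $\Theta_0\subset\Theta$ with nonempty interior, and let $\G_k$ be the set of probability measures on at most $k$ points of $\Theta_0$. The data are $X_1,\dots,X_n\iid f_G$ with $G\in\G_k$, and $\Pr_G,\E_G$ refer to this law. A prior $\Pi$ is the law of a random mixing measure $P$ on $\Theta$. \emph{Throughout, $\Pi$ depends neither on $n$ nor on the data.} Without a subscript, $\Pr$ and $\E$ refer to the Bayesian joint law.

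Let $\widehat P=\E(P\mid X_{1:n})$, so that $f_{\widehat P}$ is the posterior predictive density. With $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, define
\[
R_n(k)=\sup_{G\in\G_k}\E_G\,h^2(f_{\widehat P},f_G),\qquad
\overline R_n(k)=\sup_{G\in\G_k}\E_G\int h^2(f_P,f_G)\,\Pi(dP\mid X_{1:n}).
\]
By convexity, $R_n(k)\le\overline R_n(k)$. We bound $R_n$ from below and $\overline R_n$ from above, so every result applies to both. Positive constants $c,C$ may change from line to line and may depend on $k$, $\Theta_0$ and $\Pi$, but not on $n$ or $G$. We write $\asymp$ for equality up to such constants for all large $n$, and $\chi^2(f\|g)=\int(f-g)^2/g$.

The MFM is the following prior:
\begin{align}
&K\sim p_K\text{ and }\gamma\sim p_\gamma\text{ independently,}\notag\\
&(\pi_1,\dots,\pi_K)\sim\mathrm{Dirichlet}_K(\gamma,\dots,\gamma)\text{ given }K,\gamma,\label{equation:model}\\
&\theta_1,\dots,\theta_K\iid H\text{ given }K,\gamma,\pi,\qquad P=\textstyle\sum_{i=1}^K\pi_i\delta_{\theta_i}.\notag
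\end{align}
Here $p_\gamma$ is a distribution on $(0,\infty)$, and a point mass gives the model of \citet{MH}. The risk will be governed by
\begin{equation}\label{equation:L}
L_n=\log\frac1{\E\,n^{-\gamma}}.
\end{equation}
Note that $L_n\to\infty$, and that $L_n\le(\E\gamma)\log n$ by Jensen's inequality. We use two sets of assumptions on the MFM.

\begin{condition}\label{condition:lower}
We have $p_K(1)>0$, $H(\Theta_0)>0$, $\E K<\infty$ and $\E\gamma<\infty$. Further, let $\mu$ and $v$ be the mean and variance of the first coordinate under $f_\theta$. When $\theta\sim H$, the conditional density of $\mu$ given $v$ exists and is bounded by some $g(v)$, and for some $s>0$,
\[
\E\big[g(v)^s+v^s+e^{s\mu^2/(1+v)}\big]<\infty .
\]
\end{condition}

This allows a Gaussian base measure in the location model. It also allows the independent and the conjugate normal--Wishart base measures in the location--scale model, under which $v$ is inverse gamma. In particular it covers the simulation model of \citet{MH}, if their data-dependent hyperparameters are replaced by constants.

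\begin{condition}\label{condition:exact}
The model is the location model, and $H$ is concentrated on $\Theta_0$, with a density bounded away from zero and infinity there. We have $p_K(j)>0$ for all $j\ge1$. Both $K$ and $\gamma$ have finite moments of all positive orders, and $\E\gamma^{-s}<\infty$ for some $s>0$.
\end{condition}

Condition \ref{condition:exact} implies Condition \ref{condition:lower}.

\section{Lower bounds}
\label{section:lower}

The results of this section hold in both the location and location--scale models, for every $d\ge1$ and $k\ge2$.

\subsection{Arbitrary priors}

\begin{theorem}\label{theorem:any}
If $\Pi(\G_{k-1})>0$, then $nR_n(k)\to\infty$, and for some $C<\infty$,
\begin{equation}\label{equation:test}
\sum_{n=1}^\infty\frac1n\exp\big(-CnR_n(k)\big)<\infty .
\end{equation}
In particular, $R_n(k)\ge c(\log\log n)/n$ for all $n\ge3$ outside a set $J$ of logarithmic density zero, meaning that $\sum_{n\in J,\,n\le N}1/n=o(\log N)$.
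\end{theorem}

Nothing else is assumed about $\Pi$. The atoms may be dependent or repulsive, the law of the weights may vary with the order in any way, and infinite mixtures may have positive probability.

In the location model, this loss cannot be attributed to ignorance of $k$. A minimum distance estimator has risk $O(1/n)$ on every $\G_k$ simultaneously; see Appendix \ref{section:tools}.

\subsection{Mixtures of finite mixtures}

\begin{theorem}\label{theorem:mfm}
For an MFM satisfying Condition \ref{condition:lower}, $R_n(k)\ge cL_n/n$ for all large $n$. In particular, if $\gamma$ is fixed, then $R_n(k)\ge c(\log n)/n$ for all large $n$.
\end{theorem}

Informally, the reason can be seen in the restaurant process. By Theorems 4.1 and 5.1 of \citet{MH}, the weight for opening a new cluster is of order $n^{-\gamma}$. An overlapping component of small weight $w$ improves the log-likelihood by an amount of order $nw^2$, so it goes unnoticed until $nw^2$ is of order $\gamma\log n$. The mechanism that suppresses spurious small clusters thus also suppresses real components contributing a small multiple of $\sqrt{n\log n}$ observations.

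\subsection{The basic inequality}

Both theorems come from one inequality. For $x\in\R^d$ with first coordinate $x_1$, and an integer $N\ge1$, put
\[
\Phi(x)=e^{-x_1^2/2}\,(1,x_1,\dots,x_1^N),\qquad y(P)=\int\Phi(x)f_P(x)\,dx .
\]
Let $\tau(u)=\min(u,1/u)$, with $\tau(0)=0$.

\begin{proposition}\label{proposition:basic}
Let $\Psi$ be a polynomial on $\R^{N+1}$, and set $S(P)=\Psi(y(P))$. Suppose that
\[
\Pi\big\{G\in\G_{k-1}:S(G)=0,\ \nabla\Psi(y(G))\ne0\big\}>0 .
\]
Then there is $C<\infty$ such that for all $n\ge1$,
\begin{equation}\label{equation:basic}
\exp\big(-CnR_n(k)\big)\le C\,\E\,\tau\big(\sqrt n\,|S(P)|\big)+Cn^{-1/2}.
\end{equation}
\end{proposition}

To have small risk at sample size $n$, then, the prior must put appreciable mass where $|S|$ is about $n^{-1/2}$. A fixed prior has only one unit of mass to divide among all scales, which leads to Equation \ref{equation:test}.

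\section{Exact risk on the line}
\label{section:line}

\subsection{The risk as a function of the hyperprior}

\begin{theorem}\label{theorem:line}
Let $d=1$. For an MFM satisfying Condition \ref{condition:exact}, and every $k\ge2$,
\[
R_n(k)\asymp\overline R_n(k)\asymp\frac1n\log\frac1{\E\,n^{-\gamma}} .
\]
\end{theorem}

The risk can therefore be read off from the Laplace transform of $p_\gamma$. A fixed $\gamma$ gives $L_n=\gamma\log n$, and an inverse Gaussian hyperprior gives $L_n\asymp\sqrt{\log n}$. A gamma hyperprior with shape $a$ and rate $b$ gives
\[
L_n=a\log\big(1+b^{-1}\log n\big).
\]
Thus $\gamma\sim\mathrm{Exponential}(1)$ attains the order $(\log\log n)/n$ of Theorem \ref{theorem:any}, for all $k$ at once.

Given $\gamma$, the model is that of \citet{MH}, so their samplers need only an additional one-dimensional update. Also, the hyperprior does not change the null sets of the law of $P$. Doob's theorem therefore still gives consistency for the number of components at Lebesgue almost all parameter values in the support \citep{Nobile_1994,Miller_2023}.

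\subsection{Prior probabilities of small balls}

The upper bound rests on a two-sided estimate that is uniform across the singularities of the model. In any dimension, for probability measures on $\Theta_0$, define
\begin{equation}\label{equation:Delta}
\Delta(P,G)=\max_{|\beta|\le2k+1}\Big|\int\theta^\beta\,d(P-G)\Big|,\qquad B(G,\epsilon)=\{P:\Delta(P,G)\le\epsilon\},
\end{equation}
where $\beta$ is a multi-index. For $d=1$, put $l=k+1$ and
\[
M(G)=\Big(\int\theta^{i+j}\,dG\Big)_{0\le i,j<l},\qquad D_\epsilon(G)=\det\big(M(G)+\epsilon I\big).
\]

\begin{proposition}\label{proposition:balls}
Let $d=1$ and assume Condition \ref{condition:exact}. For all probability measures $G$ on $\Theta_0$ and all $0<\epsilon\le1$,
\[
c\,\E\big[\gamma^{l-1}(c\epsilon^l)^\gamma\big]\,\frac{\epsilon^{2l-1}}{D_\epsilon(G)^2}
\ \le\ \Pi\big(B(G,\epsilon)\big)\ \le\ C\,\frac{\epsilon^{2l-1}}{D_\epsilon(G)^2}.
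\]
\end{proposition}

Small weights and nearby atoms of $G$ affect these bounds only through $D_\epsilon(G)$. This determinant increases with $\epsilon$, so it drops out when a large ball is compared with a small one.

\section{Higher dimensions}
\label{section:higher}

\subsection{Changing the weights is not enough}

\begin{theorem}\label{theorem:plane}
Consider the location model with $d\ge2$ and $k\ge5$, and let $H$ be as in Condition \ref{condition:exact}. Let $P=\sum_i\pi_i\delta_{\theta_i}$, where $\theta_i\iid H$ independently of $\pi$, and $\pi$ has any distribution under which, with positive probability, exactly four weights are nonzero. Then $R_n(k)\ge c(\log n)/n$ for all large $n$. For an MFM satisfying Condition \ref{condition:exact}, we have $R_n(k)\asymp\overline R_n(k)\asymp(\log n)/n$.
\end{theorem}

The example has four components near the corners of a small square. We add a light fifth component nearby, and adjust the others so that the moments of order at most three barely change. The effect is to make a certain fourth-order moment negative. To reproduce this, the posterior needs an extra atom in a region of polynomially small $H$-measure, and no prior on the weights can make that likely.

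\subsection{An optimal prior}

Nevertheless, Theorem \ref{theorem:any} is sharp for location mixtures in every dimension.

\begin{theorem}\label{theorem:optimal}
Consider the location model with $d\ge1$. Let $\Pi_0$ be any prior concentrated on $\bigcup_k\G_k$, and let $0<\eta<1$. There is a prior $\Pi\ge(1-\eta)\Pi_0$, also concentrated on $\bigcup_k\G_k$, such that $\overline R_n(k)=O\big((\log\log n)/n\big)$ for every $k$.
\end{theorem}

The prior is obtained by perturbing a draw from $\Pi_0$ a geometric number of times, at random scales. Since it dominates a multiple of $\Pi_0$, Doob's theorem makes it consistent for the number of components at $\Pi_0$-almost every mixture. A variant of the construction shows that the exceptional set $J$ in Theorem \ref{theorem:any} cannot be dropped.

\section{Discussion}
\label{section:discussion}

The lower bounds concern the worst case over $\G_k$. The unfavorable mixtures change with $n$, so there is no conflict with good behavior at a fixed mixture as $n\to\infty$. They do describe a situation of practical concern, namely a rare subpopulation that overlaps a common one. We have not tracked constants, and the rates alone do not say at what sample size a hyperprior on $\gamma$ begins to help.

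Some cases are not settled here. Our upper bounds require a known covariance and a compactly supported prior. For $d\ge2$ and $2\le k\le4$, our arguments place $nR_n(k)$ for an MFM only between $L_n$ and $\log n$. Priors that depend on $n$ or on the data are outside our framework, and Theorem \ref{theorem:any} does not apply to priors, such as the Dirichlet process, that give finite mixtures probability zero. Finally, Theorem \ref{theorem:optimal} is an existence result. It would be useful to have a multivariate prior with the same risk and a sampler as simple as that of the MFM.

\appendix

\section{Moments and posterior risk}
\label{section:tools}

In this appendix the model is the location model, and all mixing measures are on $\Theta_0$. Let $\|g\|_p$ be the supremum of the absolute values of the derivatives of $g$ of order at most $p$, over a fixed ball containing $\Theta_0$ in its interior. The first lemma is a moment comparison in the manner of \citet{Wu_2020} and \citet{Doss_2023}, whose interpolation and projection arguments we follow.

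\begin{lemma}\label{lemma:moments}
\leavevmode
\begin{enumerate}
\item[(i)] $\Delta(P,G)\le Ch(f_P,f_G)$.
\item[(ii)] If $|\int g\,d(P-G)|\le\delta\|g\|_p$ for all smooth $g$, then $\chi^2(f_P\|f_G)$ and $\chi^2(f_G\|f_P)$ are at most $C_p\delta^2$.
\item[(iii)] If $G\in\G_k$, then $h^2(f_P,f_G)\le\chi^2(f_G\|f_P)\le C\Delta(P,G)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Hermite polynomials satisfy $\int\mathrm{He}_\beta f_P=\int\theta^\beta dP$. By Cauchy--Schwarz,
\[
\Big|\int\mathrm{He}_\beta\,(f_P-f_G)\Big|^2\le2h^2(f_P,f_G)\int\mathrm{He}_\beta^2\,(f_P+f_G)\le Ch^2(f_P,f_G).
\]

(ii) Let $\phi$ be the standard normal density. Taking $g(\theta)=f_\theta(x)$ gives $|f_P(x)-f_G(x)|\le C\delta e^{C|x|}\phi(x)$, while both densities are at least $ce^{-C|x|}\phi(x)$.

(iii) The first inequality is standard. For the second, first let $d=1$, and let $\theta_1,\dots,\theta_k$ be distinct points of $\Theta_0$ that include the atoms of $G$. Let $q(\theta)=\prod_i(\theta-\theta_i)^2$, and let $\tilde g$ be the polynomial of degree less than $2k$ matching $g$ and $g'$ at these points. By Newton's formula and the mean value theorem for divided differences, the coefficients of $\tilde g$ are bounded by $C\|g\|_{2k}$, and $|g-\tilde g|\le C\|g\|_{2k}\,q$ on $\Theta_0$. Since $\int q\,dG=0$, we have $\int q\,dP\le C\Delta(P,G)$. Hence $|\int g\,d(P-G)|\le C\|g\|_{2k}\Delta(P,G)$.

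For general $d$, apply this to the projections of $P$ and $G$ on the direction of $t\in\R^d$. This gives $|\int e^{it\cdot\theta}d(P-G)|\le C(1+|t|)^{2k}\Delta(P,G)$. Multiplying $g$ by a smooth cutoff and using Fourier inversion, we get $|\int g\,d(P-G)|\le C\|g\|_{2k+d+1}\Delta(P,G)$. Now apply (ii).
\end{proof}

As an aside, the lemma yields the estimator mentioned in Section \ref{section:lower}. Let $\widehat m_\beta=n^{-1}\sum_i\mathrm{He}_\beta(X_i)$, and choose $c_\beta>0$ for all $\beta$ with $\sum_\beta c_\beta\sup_P\int\mathrm{He}_\beta^2f_P\le1$. Let $\widetilde P$ minimize $\sum_\beta c_\beta(\widehat m_\beta-\int\theta^\beta dP)^2$. The triangle inequality gives $\E_G\sum_\beta c_\beta(\int\theta^\beta d(\widetilde P-G))^2\le4/n$, so by (iii), $f_{\widetilde P}$ has risk $O(1/n)$ on every $\G_k$.

The second lemma is a version in expectation of the prior ratio criterion of \citet{GGV_2000}. Its proof uses the square-root argument of \citet{Walker_2004}.

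\begin{lemma}\label{lemma:ratio}
Let $\epsilon=n^{-1/2}$ and $A\ge1$. Suppose that $\Pi(B(G,t\epsilon))\le At^p\,\Pi(B(G,\epsilon))$ for all $G\in\G_k$ and $t\ge1$. Then $\overline R_n(k)\le C(1+\log A)/n$, where $C$ depends only on $k$, $p$ and $\Theta_0$.
\end{lemma}

\begin{proof}
Fix $G\in\G_k$ and put $B=B(G,\epsilon)$. Taking $t$ large shows that $\Pi(B)>0$. Let $Z_i(U)=\int_U\prod_{j\le i}(f_P/f_G)(X_j)\,\Pi(dP)$, and let $Z$ be the value of $Z_n$ on the whole space. By Jensen's inequality and Lemma \ref{lemma:moments}(iii),
\[
\E_G\frac{\Pi(B)}{Z}\le\frac1{\Pi(B)}\int_B\big(1+\chi^2(f_G\|f_P)\big)^n\,\Pi(dP)\le C .
\]
For $j\ge1$, the shell $B(G,(j+1)\epsilon)\setminus B(G,j\epsilon)$ is the union of a bounded number of sets
\[
U=\Big\{P\in B(G,(j+1)\epsilon):\pm\int\theta^\beta d(P-G)>j\epsilon\Big\}.
\]
Suppose $\Pi(U)>0$. Then $Z_i(U)/Z_{i-1}(U)=(f_Q/f_G)(X_i)$, where $Q$ is the posterior mean of $P$ given $X_{1:i-1}$ and $P\in U$. Since $U$ is defined by linear inequalities, $Q\in U$. By Lemma \ref{lemma:moments}(i), $\int\sqrt{f_Qf_G}\le1-cj^2/n$, so successive conditioning gives $\E_GZ_n(U)^{1/2}\le\Pi(U)^{1/2}e^{-cj^2}$. By Cauchy--Schwarz,
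\[
\E_G\Pi(U\mid X_{1:n})\le\E_G\Big(\frac{Z_n(U)}Z\Big)^{1/4}
\le\big(\E_GZ_n(U)^{1/2}\,\E_GZ^{-1/2}\big)^{1/2}\le C(Aj^p)^{1/4}e^{-cj^2/2}.
\]
Summing over shells, for any integer $j_0\ge1$,
\[
n\,\E_G\int\Delta(P,G)^2\,\Pi(dP\mid X_{1:n})\le j_0^2+CA^{1/4}\sum_{j\ge j_0}j^{2+p/4}e^{-cj^2/2}.
\]
Take $j_0^2$ to be a large multiple of $1+\log A$, and apply Lemma \ref{lemma:moments}(iii).
\end{proof}

\section{Proofs}
\label{section:proofs}

The lower bounds use two familiar ideas. Sets of very small prior mass have small posterior mass \citep[see][]{Castillo_2008}, and conclusions transfer between nearby truths by a $\chi^2$ change of measure \citep[see][]{Brown_1996}. For the latter, Cauchy--Schwarz gives, for any event $F$ determined by the data,
\begin{equation}\label{equation:change}
\Pr_{G'}(F)^2\le\Pr_G(F)\,\exp\big(n\chi^2(f_{G'}\|f_G)\big).
\end{equation}
We also use the identity $e^{-x^2/2}\N(x\mid\mu,v)=\lambda\,\N(x\mid a,b)$, where
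\begin{equation}\label{equation:tilt}
\lambda=\frac{e^{-\mu^2/(2+2v)}}{\sqrt{1+v}},\qquad a=\frac\mu{1+v},\qquad b=\frac v{1+v}.
\end{equation}
It shows that coordinate $j$ of $y(\delta_\theta)$, for $0\le j\le N$, is $\lambda$ times the $j$th moment of $\N(a,b)$. That moment is a polynomial in $(a,b)$, monic of degree $j$ in $a$.

\begin{proof}[Proof of Proposition \ref{proposition:basic}]
\emph{Step 1: adding a light component.}
Let $G$ belong to the set in the hypothesis, and put $\psi(\theta)=\nabla\Psi(y(G))\cdot(y(\delta_\theta)-y(G))$. As a function of $\mu$, this is a nonzero polynomial times a Gaussian function, minus a constant, so its zeros are isolated. Thus $\{\psi\ne0\}$ is open and dense in $\Theta_0$. From a fixed countable dense subset of $\Theta_0$, choose $\theta_*$ with $\psi(\theta_*)\ne0$, close enough to an atom of $G$ that $\int f_{\theta_*}^2/f_G<\infty$.

Set $G_w=(1-w)G+w\delta_{\theta_*}\in\G_k$. Since $S(G_w)=w\psi(\theta_*)+O(w^2)$, there is an integer $A\ge1$ such that for $0<w\le1/A$,
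\begin{equation}\label{equation:perturb}
\chi^2(f_{G_w}\|f_G)\le Aw^2,\qquad w/A\le|S(G_w)|\le Aw .
\end{equation}
There are countably many pairs $(\theta_*,A)$, so a single pair works for all $G$ in a set $\cE$ with $\Pi(\cE)>0$.

\emph{Step 2: an event that cannot be too rare.}
Let $Y=n^{-1}\sum_i\Phi(X_i)$. Since $\Phi$ is bounded, the first two derivatives of $\Psi$ are bounded on the convex hull of its range. Hence, for any mixing measure $Q$ and any $G'\in\G_k$,
\begin{equation}\label{equation:variance}
\E_Q|\Psi(Y)-S(Q)|^2\le C/n,\qquad \E_{G'}|S(\widehat P)-S(G')|^2\le CR_n(k),
\end{equation}
where the second bound uses $\int|f-g|\le2h(f,g)$. Let $w=C_1(R_n(k)+1/n)^{1/2}$, with $C_1\ge1$ a large constant. If $w>1/A$, then $nR_n(k)\ge cn-1$ and Equation \ref{equation:basic} is immediate. Otherwise, consider
\[
F=\big\{|\Psi(Y)|\le2Aw,\ |S(\widehat P)|\ge w/(2A)\big\}.
\]
By Equations \ref{equation:perturb} and \ref{equation:variance} and Chebyshev's inequality, $\Pr_{G_w}(F)\ge1/2$ for all $G\in\cE$, once $C_1$ is large enough. Applying Equation \ref{equation:change} and integrating over $\cE$,
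\begin{equation}\label{equation:F-lower}
\Pr(F)\ge\tfrac14\Pi(\cE)\,e^{-Anw^2}.
\end{equation}

\emph{Step 3: bounding its probability using the prior.}
Since $y(\widehat P)=\E(y(P)\mid X_{1:n})$, Taylor expansion about this point gives
\[
|S(\widehat P)|\le\E\big(|S(P)|\bigm|X_{1:n}\big)+C\,\E\big(|y(P)-y(\widehat P)|^2\bigm|X_{1:n}\big).
\]
The posterior mean minimizes the Bayes squared error, so $\E|y(P)-y(\widehat P)|^2\le\E|y(P)-Y|^2\le C/n$. Integrating over $F$, we obtain
\[
\frac w{2A}\Pr(F)\le\int|S(P)|\,\Pr_P\big(|\Psi(Y)|\le2Aw\big)\,\Pi(dP)+\frac Cn .
\]
If $|S(P)|\ge4Aw$, the probability in the integrand is at most $C/(nS(P)^2)\le Cw^2/S(P)^2$, by Equation \ref{equation:variance}. Otherwise we bound it by one. With $u=nw^2\ge1$, it follows that
\[
\Pr(F)\le C\,\E\,\tau\big(|S(P)|/w\big)+\frac C{nw}\le C\sqrt u\,\Big(\E\,\tau\big(\sqrt n|S(P)|\big)+n^{-1/2}\Big).
\]
Combine this with Equation \ref{equation:F-lower}, using $\sqrt u\le e^u$ and $u=C_1^2(nR_n(k)+1)$.
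\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:any}]
Take $N=3(k-1)$. For $G=\sum_{i<k}\pi_i\delta_{\theta_i}$, the $N+1$ coordinates of $y(G)$ are polynomials in the $N$ variables $(\pi_i\lambda_i,a_i,b_i)_{i<k}$. They are therefore algebraically dependent: some nonzero polynomial vanishes on $y(\G_{k-1})$.

Among nonzero polynomials with $\Pi\{G\in\G_{k-1}:\Psi(y(G))=0\}>0$, choose $\Psi$ of least degree. It is not constant, so one of its partial derivatives is a nonzero polynomial of smaller degree. By minimality, that derivative is nonzero at $y(G)$ for $\Pi$-almost all $G\in\G_{k-1}$. Hence Proposition \ref{proposition:basic} applies.

The right side of Equation \ref{equation:basic} tends to zero by dominated convergence, so $nR_n(k)\to\infty$. For every $s>0$,
\[
\sum_n\frac{\tau(\sqrt n\,s)}n=\sum_{n\le s^{-2}}\frac s{\sqrt n}+\sum_{n>s^{-2}}\frac1{s\,n^{3/2}}\le5,
\]
and the sum is zero for $s=0$. Dividing Equation \ref{equation:basic} by $n$ and summing gives Equation \ref{equation:test}. Finally, let $J=\{n\ge3:CnR_n(k)<\frac12\log\log n\}$. Then $\sum_{n\in J}1/(n\sqrt{\log n})<\infty$, so $\sum_{n\in J,\,n\le m}1/n=O(\sqrt{\log m})$.
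\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:mfm}]
Take $N=3$ and $\Psi(y)=y_0^2y_3-3y_0y_1y_2+2y_1^3$. This is $y_0^3$ times the third central moment of a law with moments $y_j/y_0$. Thus $S(\delta_\theta)=0$ for all $\theta$, while $\partial\Psi/\partial y_3=y_0^2>0$. As $p_K(1)H(\Theta_0)>0$, Proposition \ref{proposition:basic} applies. It remains to show that $S(P)$ is rarely small when $K\ge2$.

In the notation of Equation \ref{equation:tilt}, a direct calculation gives
\[
\kappa(\theta,\theta'):=\nabla\Psi(y(\delta_\theta))\cdot y(\delta_{\theta'})=\lambda^2\lambda'\big[(a'-a)^3+3(a'-a)(b'-b)\big].
\]
Let $\theta,\theta'\iid H$. Given $\theta$ and $v'$, the bracket is a monic cubic in $a'$, so its modulus is at most $u^3$ only on a set of length at most $6u$. The conditional density of $a'$ is at most $(1+v')g(v')$. The probability that the modulus is at most $u^3$ is therefore bounded by $\E\min\{1,6u(1+v')g(v')\}\le Cu^c$. Condition \ref{condition:lower} also gives $\Pr(\lambda\le u)\le Cu^c$. A union bound yields
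\[
\Pr\big(|\kappa(\theta,\theta')|\le u\big)\le Cu^c\qquad(0<u\le1).
\]

Write $\pi_i=\xi_i/\xi$, where the $\xi_i$ are independent $\mathrm{Gamma}(\gamma,1)$ variables given $K,\gamma$, and $\xi=\sum_i\xi_i$. Suppose $K\ge2$. As $\Psi$ is a homogeneous cubic and $S(\delta_{\theta_1})=0$, the quantity $\xi^3S(P)$ is a quadratic in $\xi_1$ with leading coefficient $\sum_{i\ge2}\xi_i\kappa(\theta_1,\theta_i)$. So almost surely
\[
S(P)=\xi^{-3}\kappa(\theta_1,\theta_2)\,(\xi_2-z_0)(\xi_1-z_1)(\xi_1-z_2),
\]
where $z_0$ does not depend on $\xi_1,\xi_2$, and the complex numbers $z_1,z_2$ do not depend on $\xi_1$.

The gamma density is decreasing if $\gamma\le1$ and is bounded by one if $\gamma\ge1$. Hence $\Pr(|\xi_1-z|\le u\mid\gamma)\le3(u^\gamma+u)$ for all $z$ and $0<u\le1$. Also, $\Pr(\xi\ge1/u)\le u\,\E K\,\E\gamma$. Therefore
\[
\Pr\big(K\ge2,\ |S(P)|<u^7\big)\le C\big(\E u^\gamma+u^c\big).
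\]
Take $u=n^{-1/28}$. Since $S(P)=0$ when $K=1$,
\[
\E\,\tau\big(\sqrt n|S(P)|\big)\le n^{-1/4}+C\big(\E\,n^{-\gamma/28}+n^{-c}\big).
\]
By Jensen's inequality, $\E\,n^{-\gamma/28}\le e^{-L_n/28}$ and $L_n\le(\E\gamma)\log n$. So the right side of Equation \ref{equation:basic} is at most $Ce^{-cL_n}$. As $L_n\to\infty$, the result follows.
\end{proof}

We next recall some classical facts about moments on an interval \citep{Karlin_1953,Lindsay_1989}. For a finite measure $Q$ on $\Theta_0\subset\R$, let $m(Q)=(\int\theta^jdQ)_{0\le j<2l}$, and let $\K\subset\R^{2l}$ be the convex cone of such vectors. Write $M(m)=(m_{i+j})_{0\le i,j<l}$ and $D(m)=\det M(m)$. The vector $m(H)$ is interior to $\K$. By Gauss quadrature, each interior point of $\K$ is the moment vector of exactly one measure $\sum_{i\le l}w_i\delta_{\theta_i}$ with $l$ atoms. For such a measure, the Vandermonde and confluent Vandermonde formulas give
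\[
D(m)=\prod_iw_i\prod_{i<j}(\theta_i-\theta_j)^2,\qquad
\Big|\det\frac{\partial m}{\partial(w,\theta)}\Big|=\prod_iw_i\prod_{i<j}(\theta_i-\theta_j)^4 .
\]
Consequently, the moment map sends
\begin{equation}\label{equation:jacobian}
\prod_{i=1}^l\frac{dw_i\,d\theta_i}{w_i}\quad\text{to}\quad\frac{l!\,dm}{D(m)^2}\quad\text{on }\K .
\end{equation}

\begin{proof}[Proof of Proposition \ref{proposition:balls}]
Write $B=B(G,\epsilon)$ and $D_\epsilon=D_\epsilon(G)$. Constants in this proof do not depend on the values of $K$, $\gamma$ or $\epsilon$.

\emph{Upper bound.}
Condition on $K$ and $\gamma$. Randomly permuting a $\mathrm{Dirichlet}(\gamma+1,\gamma,\dots,\gamma)$ vector gives a $\mathrm{Dirichlet}(\gamma,\dots,\gamma)$ vector, as one sees by averaging the densities. Since the atoms are i.i.d., we may therefore write $P=s^{-1}\sum_{i\le K}w_i\delta_{\theta_i}$ with $s=\sum_{i\le K}w_i$, where the $w_i$ are independent gamma variables with shapes $\gamma+1,\gamma,\dots,\gamma$ and common rate $K\gamma+1$.

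The sum $s$ is independent of $P$, and is gamma with mean one and shape at least one. Its density decreases on $[1,\infty)$, so
\[
\Pr(1\le s\le1+\epsilon)\ge\epsilon\,\Pr(1\le s\le2)\ge c\epsilon,
\]
where the last step uses continuity in the shape and the central limit theorem. By Stirling's lower bound, a gamma density with shape $a$ and any rate is at most $a^ae^{-a}/(\Gamma(a)w)\le\sqrt a/w$ at the point $w$.

Now introduce $l$ further independent atoms. Their weights $w_{K+1},\dots,w_{K+l}$ are uniform on $[\epsilon,2\epsilon]$, and their locations are uniform on $l$ fixed disjoint closed subintervals of $\Theta_0$, one in each. Let $Q=\sum_{i\le K+l}w_i\delta_{\theta_i}$. All the pairs $(w_i,\theta_i)$ are independent, with densities at most $C\sqrt{1+\gamma}/w$.

On the event $\{P\in B,\ 1\le s\le1+\epsilon\}$ we have $|m(Q)-m(G)|\le C\epsilon$. The added atoms ensure that $M(Q)\succeq c\epsilon I$. Hence
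\[
M(G)+\epsilon I\preceq M(Q)+C\epsilon I\preceq CM(Q),
\]
and so $D(m(Q))\ge cD_\epsilon$. For an index set $T$ of size $l$, let $Q_T=\sum_{i\in T}w_i\delta_{\theta_i}$. There are $\nu=\binom{K+l}l$ such sets, and $D(m(Q))=\sum_TD(m(Q_T))$ by the Cauchy--Binet formula. Thus, on the same event, some $T$ satisfies
\[
D(m(Q_T))\ge cD_\epsilon/\nu\quad\text{and}\quad|m(Q)-m(G)|\le C\epsilon .
\]

Fix $T$ and condition on the pairs outside $T$. The second requirement confines $m(Q_T)$ to a set of volume $C\epsilon^{2l}$. By Equation \ref{equation:jacobian}, the probability that both requirements hold is at most $C(1+\gamma)^{l/2}\epsilon^{2l}\nu^2D_\epsilon^{-2}$. Summing over $T$,
\[
c\epsilon\,\Pi(B\mid K,\gamma)\le C(1+\gamma)^{l/2}\binom{K+l}l^3\epsilon^{2l}D_\epsilon^{-2}.
\]
Taking expectations over $K$ and $\gamma$ proves the upper bound.

\emph{Lower bound.}
Choose a closed cube $U_0$ centered at $m(H)$ and contained in $\frac12m(H)+\K$. Let $U=m(G)+\eta\epsilon U_0$, for a small constant $\eta>0$. Every $m\in U$ is interior to $\K$ and satisfies
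\[
1\le m_0\le1+\epsilon,\qquad|m/m_0-m(G)|\le\epsilon,\qquad c\epsilon I\preceq M(m)\preceq M(G)+\epsilon I .
\]
In particular, $c\epsilon^l\le D(m)\le D_\epsilon$.

Condition on $K=l$ and on $\gamma$. Under the change of variables $w=s\pi$, the product of the Dirichlet law and the measure $ds/s$ becomes
\[
\frac{\Gamma(l\gamma)}{\Gamma(\gamma)^l}\Big(\prod_i\pi_i\Big)^\gamma\prod_i\frac{dw_i}{w_i}.
\]
Log-convexity of $\Gamma$ gives $\Gamma(1+l\gamma)\ge\Gamma(1+\gamma)^l$, so the first factor is at least $\gamma^{l-1}/l$. If $m=m(sP)$ lies in $U$, then $P\in B$, $s\in[1,1+\epsilon]$, and $\prod_i\pi_i\ge cD(m)\ge c\epsilon^l$. By Equation \ref{equation:jacobian} and the lower bound on the density of $H$,
\[
\log(1+\epsilon)\,\Pi(B\mid K=l,\gamma)\ge c\gamma^{l-1}(c\epsilon^l)^\gamma\int_U\frac{dm}{D(m)^2}\ge c\gamma^{l-1}(c\epsilon^l)^\gamma\,\frac{\epsilon^{2l}}{D_\epsilon^2}.
\]
Multiply by $p_K(l)>0$ and average over $\gamma$.
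\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:line}]
The lower bound is Theorem \ref{theorem:mfm}. For the upper bound, let $\epsilon=n^{-1/2}$. For all $t\ge1$,
\[
\Pi(B(G,t\epsilon))\le C(t\epsilon)^{2l-1}D_\epsilon(G)^{-2}.
\]
If $t\epsilon\le1$, this follows from Proposition \ref{proposition:balls} and $D_{t\epsilon}\ge D_\epsilon$; if $t\epsilon>1$, it holds because $D_\epsilon\le C$. For large $n$ we have $c\epsilon^l\ge n^{-l}$, so the lower bound in Proposition \ref{proposition:balls} gives
\[
\frac{\Pi(B(G,t\epsilon))}{\Pi(B(G,\epsilon))}\le\frac{Ct^{2l-1}}{\E[\gamma^{l-1}n^{-l\gamma}]} .
\]
Choose $p\ge l$ so large that $\E\gamma^{-(l-1)/(p-1)}<\infty$. By H\"older's inequality,
\[
e^{-pL_n}=(\E\,n^{-\gamma})^p\le\E[\gamma^{l-1}n^{-p\gamma}]\,\big(\E\gamma^{-(l-1)/(p-1)}\big)^{p-1}\le C\,\E[\gamma^{l-1}n^{-l\gamma}].
\]
Lemma \ref{lemma:ratio} now applies with $A=Ce^{pL_n}$, and gives $\overline R_n(k)\le CL_n/n$.
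\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:plane}]
For the upper bound, consider an MFM satisfying Condition \ref{condition:exact}. Restrict to $K=k$ and to $\gamma$ in a compact subset of $(0,\infty)$ of positive probability, and require each weight and atom to lie within $c\epsilon$ of the corresponding one of $G$. This shows that $\Pi(B(G,\epsilon))\ge c\epsilon^C$ uniformly over $G\in\G_k$. Lemma \ref{lemma:ratio} applies with $A=Cn^C$.

For the lower bound we may take $k=5$, and assume that the origin is interior to $\Theta_0$. Throughout, $n$ is large. Put $\eta=1/100$ and
\[
r=n^{-1/100},\qquad\rho=r^{\eta-1}n^{-1/4},\qquad\rho'=r^{-\eta-1}n^{-1/4},\qquad\delta=r^{-\eta}n^{-1/2}.
\]
Let $e_1,\dots,e_4$ be the points $(\pm1,\pm1,0,\dots,0)$, and call $re_1,\dots,re_4$ the corners. Let $\cE$ be the set of measures $G=\sum_{i\le4}\pi_i\delta_{\theta_i}$ with $\pi_i\ge c_0$ and $|\theta_i-re_i|\le\rho$. For a small enough constant $c_0>0$, we have $\Pi(\cE)\ge c\rho^{4d}$. Writing $\theta=(t_1,\dots,t_d)$, define
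\[
q(\theta)=(t_1^2-r^2)(t_2^2-r^2).
\]
Then $q\ge-Cr^2$ on $\Theta_0$. Within distance $O(\rho)$ of a corner, $|q|\le Cr^2\rho^2=Cr^{2\eta}n^{-1/2}$.

\emph{Step 1: a nearby mixture under which $q$ has negative mean.}
Suppose a polynomial of degree at most three on the $(t_1,t_2)$-plane vanishes, with its gradient, at $e_1,\dots,e_4$. It has two double zeros on each of the four lines containing a side of the square, so it vanishes on these lines and is zero. Hence, with $e_*=(0,\sqrt2,0,\dots,0)$, there are scalars $a_i$ and vectors $b_i$ in this plane such that
\begin{equation}\label{equation:cubic}
p(e_*)+\sum_{i\le4}\big(a_ip(e_i)+b_i\cdot\nabla p(e_i)\big)=0
\end{equation}
for all polynomials $p$ of degree at most three. In particular, $\sum_ia_i=-1$.

Let $w=(\kappa\log n/n)^{1/2}$, with $\kappa>0$ to be chosen, and let $v=w/r^4$. For $G\in\cE$, define
\[
G'=v\,\delta_{re_*}+\sum_{i\le4}(\pi_i+va_i)\,\delta_{\theta_i+vrb_i/\pi_i}\ \in\G_5 .
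\]
For smooth $g$,
\[
\int g\,d(G'-G)=v\Big[g(re_*)+\sum_{i\le4}\big(a_ig(re_i)+rb_i\cdot\nabla g(re_i)\big)\Big]+O(v\rho+v^2)\|g\|_2 .
\]
By Equation \ref{equation:cubic} and Taylor's theorem, the bracket is $O(r^4)\|g\|_4$. Also $v\le\rho\le r^4$. Lemma \ref{lemma:moments}(ii), together with $q(re_*)=-r^4$, gives
\begin{equation}\label{equation:five}
\chi^2(f_{G'}\|f_G)\le Cw^2,\qquad\int q\,dG'=-w+o(w),
\end{equation}
uniformly over $G\in\cE$, with $C$ independent of $\kappa$.

\emph{Step 2: the measures that resemble a member of $\cE$.}
Suppose $P$ is discrete and $\Delta(P,G)\le\delta$ for some $G\in\cE$. Then $|\int q\,dP|\le C\delta$. Let $\sigma(\theta)$ be the distance to the nearest corner. The polynomial
\[
u(\theta)=(t_1^2-r^2)^2+(t_2^2-r^2)^2+\sum_{j\ge3}(r^2t_j^2+t_j^4)
\]
has bounded coefficients and lies between constant multiples of $r^2\sigma^2+\sigma^4$. Thus $\int u\,dP\le C\delta$. Let $V_i$ be the ball of radius $\rho'$ about $re_i$, and let $V$ be the ball of radius $r^{1/4}$ about the origin. By Markov's inequality,
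\[
P\Big(\bigcup_iV_i\Big)\ge1-Cr^\eta,\qquad P(V^c)\le C_1\delta/r .
\]
Let $\ell_i=(1\pm t_1/r)(1\pm t_2/r)/4$, with the signs of $e_i$. On $\bigcup_jV_j$ this differs from the indicator of $V_i$ by $O(\rho'/r)$, and everywhere $|\ell_i|\le C(1+u/r^4)$. Since $|\int\ell_i\,d(P-G)|\le C\delta/r^2$, it follows that $P(V_i)\ge c_0-o(1)\ge c_0/2$.

Call $P$ \emph{simple} if one can select an atom $\theta_i'$ in each $V_i$ so that the unselected atoms have total weight at most $2C_1\delta/r$. Suppose this is so. The selected atoms then have weights at least $c_0/3$. Integrate the vector-valued polynomial $\ell_i(\theta)^2(\theta-re_i)$, whose coefficients are $O(r^{-4})$, against $P$ and $G$. The integral under $G$ is $O(\rho)$, and the two integrals differ by $O(\delta/r^4)$. Under $P$, the other three selected atoms contribute $O(\rho'^2/r)$, and the unselected atoms contribute $O(\delta/r^5)$. All these terms are $O(\rho)$, so $|\theta_i'-re_i|\le C\rho$. Consequently, for simple $P$,
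\begin{equation}\label{equation:simple}
\int q\,dP\ge-Cr^2\rho^2-Cr^2\cdot\delta/r\ge-Cr^{2\eta}n^{-1/2}.
\end{equation}

If $P$ is not simple, it belongs to the set $\mathcal W$ of discrete measures with the following two properties. First, $P(V_i)\ge c_0/2$ for each $i$. Second, for every selection of one atom in each $V_i$, the unselected weight is positive and at least half of it lies in $V$.

To bound $\Pi(\mathcal W)$, condition on the weights and fix four distinct indices $j_1,\dots,j_4$. The event that $\theta_{j_i}\in V_i$ for all $i$ has probability $\prod_iH(V_i)$. Independently of it, the remaining weight is positive and at least half in $V$ with probability at most $2H(V)$, by Markov's inequality. Expanding $\prod_iP(V_i)$ as a sum over such indices, and using $\sum\pi_{j_1}\cdots\pi_{j_4}\le1$, we get
\[
(c_0/2)^4\,\Pi(\mathcal W)\le\int_{\mathcal W}\prod_iP(V_i)\,\Pi(dP)\le2H(V)\prod_iH(V_i)\le Cr^{d/4}\rho'^{\,4d}.
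\]
Hence $\Pi(\mathcal W)\le Cr^{d/4-8d\eta}\,\Pi(\cE)\le Cr^{3\eta}\,\Pi(\cE)$.

\emph{Step 3: the posterior.}
Draw $G\sim\Pi$, then the data from $f_G$, then $P$ from the posterior. The pairs $(G,X_{1:n})$ and $(P,X_{1:n})$ have the same law. For every even $p$, the errors of the estimates $\widehat m_\beta$ of Appendix \ref{section:tools} have $p$th moments $O(n^{-p/2})$, uniformly in the mixing measure. The triangle inequality gives $\E\,\Delta(P,G)^p\le C_pn^{-p/2}$. So $\Pr(\Delta(P,G)>\delta)$ decays faster than any power of $n$, whereas $\Pi(\cE)$ is at least a fixed power of $n$.

Write $x_-=\max(-x,0)$. Treating separately this negligible event, the simple case, and the case $P\in\mathcal W$, we find
\[
\E\Big[1_{\cE}(G)\Big(\int q\,dP\Big)_-\Big]\le Cr^{2\eta}n^{-1/2}\,\Pi(\cE)+C\delta\,\Pi(\mathcal W)\le Cr^{2\eta}n^{-1/2}\,\Pi(\cE).
\]
Since $P$ and $G$ are independent given the data, Jensen's inequality gives the same bound with $\widehat P$ in place of $P$. Let $F=\{\int q\,d\widehat P\le-w/2\}$. By Markov's inequality, some $G\in\cE$ has $\Pr_G(F)\le Cr^{2\eta}$. Equations \ref{equation:change} and \ref{equation:five} then give $\Pr_{G'}(F)^2\le Cr^{2\eta}n^{C\kappa}$, which tends to zero if $\kappa$ is small enough. Outside $F$ we have $|\int q\,d(\widehat P-G')|\ge w/4$, so $h(f_{\widehat P},f_{G'})\ge cw$ by Lemma \ref{lemma:moments}(i). Therefore $R_n(5)\ge cw^2$.
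\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:optimal}]
Write $\Delta_k$ for the distance in Equation \ref{equation:Delta}. For $k,i\ge1$, let $N_{k,i}$ be a maximal $2^{-i}$-separated subset of $(\G_k,\Delta_k)$. Define a Markov kernel $T$ as follows. From $P$, draw positive integers $(k,i,j)$ with probability proportional to $2^{-k}\,i^{-2}\,2^{-j}$. Move to a uniformly chosen element of
\[
\{Q\in N_{k,i}:\Delta_k(P,Q)\le2^{j-i}\},
\]
or stay at $P$ if this set is empty. Since $\Delta_k$ is the maximum norm on a moment vector of some dimension $p_k$, the set has at most $(2^{j+1}+1)^{p_k}$ elements. Let
\[
\Pi=(1-\eta)\sum_{s\ge0}\eta^s\,\Pi_0T^s .
\]
This prior is concentrated on finite mixtures, and $\Pi=(1-\eta)\Pi_0+\eta\,\Pi T$.

Fix $k$, $G\in\G_k$ and $t\ge1$, and let $\epsilon=n^{-1/2}$. Choose the least positive integers $i,j$ with $2^{-i}\le\epsilon$ and $2^j\ge4t$. Some $Q\in N_{k,i}$ lies in $B(G,\epsilon)$. Every $P\in B(G,t\epsilon)$ has $\Delta_k(P,Q)\le2t\epsilon\le2^{j-i}$, so $T(P,\{Q\})\ge c\,i^{-2}t^{-p_k-1}$. Hence
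\[
\Pi(B(G,\epsilon))\ge\eta\,(\Pi T)(\{Q\})\ge c\,i^{-2}t^{-p_k-1}\,\Pi(B(G,t\epsilon)).
\]
Lemma \ref{lemma:ratio} applies with $A=Ci^2\le C(\log n)^2$, which proves the theorem.

For the variant mentioned after the theorem, replace $i^{-2}$ by any summable sequence $a_i\in(0,1]$. At $n=4^i$, the same proof gives $n\overline R_n(k)\le C(1+\log(1/a_i))$. The sequence can be chosen so that this is $o(\log\log n)$ along a sparse subsequence.
\end{proof}

\end{document}
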